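# A Trichotomy for Agent-Constrained Truthful Facility Location with $q$-th Closest Facility Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the agent-constrained facility location game of Deligkas, Lotfi and Voudouris, $k$ facilities must be hosted by $k$ different agents, out of $n>k$, at their reported locations. We determine how far their guarantees for the distance to the farthest facility extend when an agent pays its distance to the $q$-th closest facility, for $2\le q\le k$. On the line, the best approximation of the social cost by a strategyproof mechanism is $\Theta(k/(k-q+1))$ in the worst case over $n$ if $k<2q$, is $n/(k-2q+1)\pm O(q)$ if $2q\le k<3q$, and is infinite for every $n>k$ if $k\ge 3q$. The upper bounds are deterministic, and the lower bounds hold for all randomized mechanisms that are strategyproof in expectation. The impossibility is caused by the agent constraint: without it, known randomized mechanisms give a finite ratio on the line for all $k$ and $q$. In Euclidean spaces of dimension at least two, a finite ratio is achievable under the constraint if and only if $k<2q$.

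**Keywords:** Mechanism design; Facility location; Randomized mechanisms; Lower bounds.

## 1 Introduction

Imagine that you coordinate a group of hospitals along a highway, and six of them must each house an ambulance. A serious accident needs two ambulances, so every hospital cares about how far away the second closest one is. You ask the hospitals for their preferred sites and pick six hosts. You would like the total distance to be reasonably small, and no hospital should gain by naming a false site. You are willing to run any lottery and to accept any finite approximation factor. We show that no procedure meets these requirements.

This is a version of the *agent-constrained* game that Deligkas, Lotfi and Voudouris [5] introduced within approximate mechanism design without money [13]. In their *max-variant*, an agent pays its distance to the farthest of the $k$ facilities, and the best deterministic approximation ratio is $k+1$. They showed that randomization helps for two facilities, and they asked about randomized mechanisms for more facilities and about agents that use only the closest one. We study the costs between these extremes, from the farthest facility down to the second closest.

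### 1.1 Our Model

Throughout, $2\le q\le k<n$, and $r\in\{0,\dots,q-1\}$ is the remainder of $k$ modulo $q$. An *instance* $I=(x_1,\dots,x_n)$ lists the locations of $n$ agents, on the real line unless stated otherwise. A *solution* is a set $S$ of $k$ *chosen* agents, each of which hosts one facility at its reported location. As in [5], agents that share a location can host one facility each.

The *cost at a point* $z$ is the $q$-th smallest of the $k$ distances from $z$ to the facilities. The cost of an agent is the cost at its true location, so $q=k$ is the max-variant. The *social cost* $\mathrm{SC}$ is the total cost of the agents, and $\mathrm{OPT}(I)$ is its minimum over all solutions.

A *mechanism* maps each instance to a probability distribution over solutions. We write $C_I(z)$ for the expected cost at $z$ when the reports are $I$. The mechanism is *strategyproof* (in expectation) if
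$$C_I(x_i)\le C_J(x_i)$$
whenever $J$ differs from $I$ only in the report of agent $i$. It is *$\rho$-approximate* if $\sum_i C_I(x_i)\le\rho\cdot\mathrm{OPT}(I)$ for every $I$, where $\rho$ may depend on $n$, $k$ and $q$.

Mechanisms may be randomized unless we call them deterministic, and "always" means with probability 1. We do not assume anonymity, continuity or measurability.

### 1.2 Our Contribution

Our main result is that **no strategyproof mechanism has a finite approximation ratio on the line when $q\ge2$ and $n>k\ge3q$** (Section 4). We also determine what is possible with fewer facilities (Section 3). For $k=2q$ the best ratio is exactly $n-q$, with or without randomization. In $\mathbb R^d$ with $d\ge2$, the impossibility begins at $k=2q$, and this threshold is exact (Section 5).

| | Deterministic | Randomized | Randomized, without the agent constraint |
|---|---|---|---|
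| $k<2q$ | $\frac{k+1}{r+1}$ | $\Theta\left(\frac{k}{r+1}\right)$ | $1$ |
| $k=2q$ | $n-q$ | $n-q$ | $\le3.52$ |
| $2q<k<3q$ | $\frac{n-2q}{r+1}+O(q)$ | $\frac{n-2q}{r+1}+O(q)$ | $\le3.52$ |
| $3q\le k<4q$ | $\infty$ | $\infty$ | $\le6$ |
| $k\ge4q$ | $\infty$ | $\infty$ | $\le n$ |

*Table 1: Best approximation ratios on the line for $q\ge2$. The first row is the worst case over $n$, and its deterministic entry is only an upper bound when $k=2q-1$. The other rows hold for every $n>k$.*

The last column follows from known results. Run a mechanism for the classical closest-facility game with $\lfloor k/q\rfloor$ facilities, and distribute the $k$ facilities so that each of its locations gets at least $q$. Costs and incentives are then those of the classical game. The ratio carries over too: in any placement $o_1\le\dots\le o_k$, every $q$ consecutive facilities include one of $o_q,o_{2q},\dots$, so the classical optimum is no larger than ours. The entries come from the median, from the mechanisms of Jia [9], and from Equal-Cost [7].

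Our lower bounds for $k\ge2q$ rest on one observation. In the classical game, a facility placed at an agent's report punishes even a small lie. When $q\ge2$, an agent that is slightly separated from its neighbors does not care exactly where its own facility is, and this punishment disappears. We move a group of $q$ agents in two parts and obtain a differential inequality for its expected cost (Lemma 2.2). It forces the mechanism to choose every co-located group of $q$ agents that could move to infinity without meeting another agent.

### 1.3 Related Work

The agent-constrained model is due to Deligkas et al. [5], who studied the sum of the distances to all facilities and their maximum. A distributed version appears in [4], and agents of both types are mixed in [8]. Section 3.1 extends the Median-Ball mechanism and the three-point lower-bound instance of [5]. That instance also supplies the last step of our impossibility proofs.

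The distance to the $q$-th closest facility was proposed for multiwinner voting by Caragiannis, Shah and Voudouris [2]. They showed that the distortion of ranking-based rules is constant, linear or unbounded, with the same thresholds as ours. We use their observation that this cost obeys a triangle inequality when $k<2q$. Cembrano and Shahkarami [3] studied distortion when agents on a line select $k$ of their peers, which gives exactly our solutions and costs. Our mechanism in Section 3.2 coincides with their $k$-Extremes rule when $k=2q$. The lower bounds in both papers come from seeing only rankings. They do not apply to mechanisms that see the locations, such as the Reverse-Proportional mechanism of [5].

In the classical game on the line, deterministic strategyproof mechanisms have a linear ratio for two facilities [10, 6], and anonymous ones have no finite ratio for three or more [6]. Randomization removes both barriers. It gives constant ratios for two facilities [10, 11, 9] and for three [1, 9], and ratio at most $n$ for any number [7]. The best randomized lower bound that we know for two facilities is $(1+\sqrt2)/2$ [11]. In our setting, both barriers survive randomization.

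## 2 The Structure of Strategyproof Mechanisms

In this section we fix a strategyproof mechanism. The three lemmas hold in $\mathbb R^d$ for every $d\ge1$. The first is the *partial group strategyproofness* of Lu et al. [10].

**Lemma 2.1.** *Suppose that all agents of a set $G$ are at $z$ in $I$, and that $J$ differs from $I$ only in their reports. Then $C_I(z)\le C_J(z)$. Consequently, when the other agents are fixed, the expected cost of co-located agents is a 1-Lipschitz function of their common location.*

*Proof.* Change the reports one at a time. Each change is a possible misreport of an agent at $z$, so it cannot decrease the expected cost at $z$. If $G$ is at $z'$ in $J$, we get $C_I(z)\le C_J(z)\le C_J(z')+\|z-z'\|$, and the roles of $I$ and $J$ can be swapped. ∎

Now take a set $G$ of exactly $q$ agents and fix the others. Identify some line isometrically with $\mathbb R$, and let $[a,b]$ be a segment of it that contains none of the fixed agents. For $j\notin G$, the function $f_j(z)=\|z-x_j\|$ is smooth and positive on $[a,b]$. Let $u(t)$ be the expected cost at $t$ when all of $G$ is at $t$.

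Call a nonempty set $H$ of agents outside $G$ a *fallback set* if:

1. $f_j\le f_{j'}$ on $[a,b]$ for all $j\in H$ and $j'\notin G\cup H$; and
2. whenever the members of $G$ report points of $[a,b]$, at least $q$ agents of $G\cup H$ are always chosen.

The set of all agents outside $G$ is trivially a fallback set.

**Lemma 2.2.** *Let $H$ be a fallback set, and let $\lambda(z)=\min_{j\in H}f_j'(z)/f_j(z)$. Then*
$$u(b)\ \ge\ u(a)\exp\left(\int_a^b\lambda(z)\,dz\right).$$

*Proof.* Each $f_j^2-f_{j'}^2$ is affine, so $[a,b]$ splits into finitely many segments on which the functions $f_j$ have a fixed weak order. The inequalities for these segments can be chained, so we assume that the order is fixed on $[a,b]$. Choose $\delta,K>0$ such that $f_j\ge2\delta$ and $|f_j''|\le K$ on $[a,b]$ for all $j\notin G$.

Since $q\ge2$, we can split $G$ into nonempty parts $G_1$ and $G_2$. For $s,t\in[a,b]$, let $I(s,t)$ be the instance with $G_1$ at $s$ and $G_2$ at $t$. Let $p_{s,t}$ be the probability that all of $G$ is chosen in it.

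Consider a point $z\in[a,b]$ within $2\delta$ of both $s$ and $t$, and a solution $S$ that has positive probability. If $G\subseteq S$, the cost at $z$ is $\max\{|z-s|,|z-t|\}$. Otherwise it is $f_j(z)$ for an agent $j\in H$ that depends on $S$ but not on $z$. Hence
$$C_{I(s,t)}(z)=p_{s,t}\max\{|z-s|,|z-t|\}+\phi_{s,t}(z),\tag{1}$$
where $\phi_{s,t}$ is a nonnegative combination of the functions $f_j$, $j\in H$, of total weight at most 1. In particular, $|\phi_{s,t}''|\le K$ and $\phi_{s,t}'\ge\lambda\phi_{s,t}$.

Let $F(s,t)=C_{I(s,t)}(t)$ and $R(s,t)=C_{I(s,t)}(s)$ be the expected costs of the two parts. Call $(s,t)$ *admissible* if $a<s<t<b$ and $h:=t-s<\delta$. For admissible pairs, define error terms $e_1,e_2$ by
$$F(s,t)=u(s)+h\big(\phi_{s,t}'(t)+p_{s,t}+e_1(s,t)\big),\tag{2}$$
$$R(s,t)=u(t)-h\big(\phi_{s,t}'(s)-p_{s,t}+e_2(s,t)\big).\tag{3}$$

**Moving one part.** We claim that $e_1(s,t)\to0$ as $t\downarrow s$ for each fixed $s$, and that $e_2(s,t)\to0$ as $s\uparrow t$ for each fixed $t$. This is an envelope argument in the spirit of [12].

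Fix $s$ and put $g(t)=F(s,t)-K(t-s)^2/2$. By Lemma 2.1, $g$ is Lipschitz, and $g(s)=u(s)$. If $(s,t)$ is admissible and $t'$ is close enough to $t$, then Lemma 2.1 for $G_2$ and (1) give
$$F(s,t')\le C_{I(s,t)}(t')=p_{s,t}(t'-s)+\phi_{s,t}(t').$$
By Taylor's theorem,
$$g(t')\le g(t)+\big(\phi_{s,t}'(t)+p_{s,t}-Kh\big)(t'-t).\tag{4}$$

A continuous function with such a local affine upper bound at every interior point is concave. Indeed, suppose that $g$ minus one of its chords took a negative value. At the leftmost minimizer of this difference, its affine bound would have slope zero, so points slightly to the left would be minimizers too.

The slopes in (4) are therefore supergradients of a concave Lipschitz function. As $t\downarrow s$, they converge to its right derivative at $s$. So does $(F(s,t)-u(s))/h$, which proves the claim for $e_1$.

The claim for $e_2$ is the mirror image. It uses Lemma 2.1 for $G_1$, which gives $R(s',t)\le p_{s,t}(t-s')+\phi_{s,t}(s')$ for $s'$ close to $s$.

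**Moving the whole group.** By (1), $F(s,t)-R(s,t)=\phi_{s,t}(t)-\phi_{s,t}(s)$. When we subtract (3) from (2), the probability $p_{s,t}$ cancels, and we obtain
$$\frac{u(t)-u(s)}h=\phi_{s,t}'(s)+\left(\phi_{s,t}'(t)-\frac{\phi_{s,t}(t)-\phi_{s,t}(s)}h\right)+e_1(s,t)+e_2(s,t).$$
The term in parentheses is at most $Kh$ in absolute value. By Lemma 2.1, $\phi_{s,t}(s)=R(s,t)-p_{s,t}h$ is within $3h$ of $u(s)$. Since $\phi_{s,t}'\ge\lambda\phi_{s,t}$ and $\lambda$ is bounded,
$$\frac{u(t)-u(s)}h\ge\lambda(s)u(s)+e_1(s,t)+e_2(s,t)-O(h).\tag{5}$$

It remains to make both errors small at once. For positive integers $l,m$, let $B_{l,m}$ be the set of points $t\in(a,b)$ such that $|e_2(s,t)|\le1/l$ for every admissible $(s,t)$ with $t-s<1/m$. For each $l$, the sets $B_{l,1},B_{l,2},\dots$ cover $(a,b)$.

Any set of reals has only countably many points that are isolated from the right. Hence, for all $s$ outside a countable set and for every $l$, there is an $m$ such that $s$ is a limit from the right of points $t\in B_{l,m}$. If $u$ is differentiable at such an $s$, then (5) along these points gives $u'(s)\ge\lambda(s)u(s)-1/l$ for every $l$.

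Since $u$ is Lipschitz, $u'\ge\lambda u$ almost everywhere. The Lipschitz function $u(t)\exp(-\int_a^t\lambda)$ is therefore nondecreasing. ∎

**Lemma 2.3.** *Let $k\ge2q$, and suppose that the mechanism has a finite ratio. If a set $G$ of $q$ agents is located at the endpoint of a closed ray that contains no other agent, then all of $G$ is always chosen.*

*Proof.* Identify the ray with $[0,\infty)$ and move $G$ along it. Let $\rho$ be the ratio, and let $\Delta$ be the diameter of the locations of the other agents. Choosing $G$ and any $k-q\ge q$ others has social cost at most $n\Delta$. So $u(t)\le\rho n\Delta$ for all $t\ge0$.

Apply Lemma 2.2 on $[0,t]$, with all other agents as the fallback set. Each $f_j(z)$ has the form $\sqrt{(z-\alpha_j)^2+\beta_j^2}$, so $\lambda(z)=1/z+O(1/z^2)$ as $z\to\infty$. Thus $\int_0^t\lambda\to\infty$. Since $u$ is bounded, $u(0)=0$. ∎

On the line, this fixes the behavior of the mechanism at both ends.

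**Theorem 2.4.** *Let $q\ge2$ and $k\ge2q$, and consider a strategyproof mechanism on the line with a finite ratio. In every instance with sorted locations $x_1\le\dots\le x_n$, it always places at least $q$ facilities in $(-\infty,x_q]$ and at least $q$ in $[x_{n-q+1},\infty)$.*

*Proof.* By symmetry it suffices to treat the right end. Let $v=x_{n-q+1}$. We use induction on the number of agents strictly to the right of $v$.

If there are none, the last $q$ agents are at $v$. When they all move to any $t>v$, their cost is zero by Lemma 2.3. By Lemma 2.1 it is also zero at $v$, as required.

Otherwise, let $J$ be the instance in which agent $n$ reports $v$. The $q$-th largest report is still $v$, so the induction hypothesis gives $C_J(x_n)\le x_n-v$. By strategyproofness, $C_I(x_n)\le x_n-v$ in the original instance $I$. There, agent $n$ pays $x_n-y$, where $y\le v$ is the location of the $q$-th rightmost facility. Hence $y=v$ always. ∎

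## 3 Fewer than $3q$ Facilities

Our upper bounds use mechanisms that sort the agents, breaking ties by index, and choose a fixed set of ranks. These are strategyproof, because a misreport can only move each order statistic weakly away from the agent's true location.

In the upper-bound proofs, $x_1\le\dots\le x_n$. We write $c_i$ and $c_i^*$ for the cost of agent $i$ under the mechanism and in a fixed optimal solution. The interval $B_i=[x_i-c_i^*,x_i+c_i^*]$ contains at least $q$ optimal facilities, and so at least $q$ agents.

### 3.1 Fewer than $2q$ Facilities

Here $k=q+r$. Any two sets of $q$ facilities intersect, so, as observed in [2],
$$c_i^*+c_j^*\ge|x_i-x_j|\quad\text{for all }i,j.\tag{6}$$
Up to a reflection, the Median-Ball mechanism of [5] chooses the ranks $a+1,\dots,a+k$, where $a=\lfloor(n-k)/2\rfloor$.

**Theorem 3.1.** *For $q\le k<2q$, the ratio of Median-Ball is at most $(k+1)/(r+1)$.*

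*Proof.* Let $m=a+r+1$. Then $2m\le n+1$ and $a+q\le n+1-m$. Put $\alpha=x_m$ and $\beta=x_{n+1-m}$, so that $\alpha\le\beta$. We first show that
$$c_i\le\max\{c_i^*,\ \beta-x_i,\ x_i-\alpha\}.\tag{7}$$
The interval $B_i$ contains $q$ consecutive agents $j,\dots,j+q-1$. If $a<j\le m$, they are all chosen. If $j\le a$, the first $q$ chosen agents lie in $[x_j,\beta]$. If $j>m$, the last $q$ chosen agents lie in $[\alpha,x_{j+q-1}]$. Each case gives (7).

Pair each $i\le m$ with $i'=n+1-i$. Since $x_i\le\alpha\le\beta\le x_{i'}$, inequalities (6) and (7) show that $c_i$ and $c_{i'}$ are both at most $c_i^*+c_{i'}^*$. If $2m=n+1$, this covers every agent, and the ratio is at most $2\le(k+1)/(r+1)$.

Otherwise, let $P\le\mathrm{OPT}$ be the total optimal cost of the $2m$ paired agents. By (6), $P\ge m(\beta-\alpha)$. By (7), every other agent has $c_i\le c_i^*+\beta-\alpha$. Therefore
$$\mathrm{SC}\le\mathrm{OPT}+P+(n-2m)\frac Pm\le\frac nm\,\mathrm{OPT}.$$
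Finally, $\frac nm\le\frac{k+1+2a}{r+1+a}\le\frac{k+1}{r+1}$, because the last fraction is at least 2. ∎

**Theorem 3.2.** *For $q\le k\le2q-2$ and $n=k+1$, every deterministic strategyproof mechanism has ratio at least $\frac{k+1}{r+1}$. Every randomized one has ratio at least $\frac12\left(1+\frac{k+1}{r+1}\right)$.*

*Proof.* Place $r+1$ agents at each of $-1$ and $1$, and $q-r-1\ge1$ agents at $0$. Exactly one agent is left out. By symmetry, we may assume that it is at $0$ or $1$ with probability $p\ge1/2$, where $p=1$ for a deterministic mechanism. The expected cost at $1$ is then $1+p$.

Now let the agents at $1$ report $0$, and let $p'$ be the probability that the agent left out is at $0$. The expected cost at $1$ becomes $1+p'$, so $p'\ge p$ by Lemma 2.1. In the new instance, leaving out an agent at $0$ has social cost $k+1$, and leaving out one at $-1$ has social cost $r+1$. The ratio is thus at least $1-p+p\frac{k+1}{r+1}$. ∎

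For $k=2q-1$, Theorem 3.1 places the best ratio between 1 and 2. So the best ratio is $\Theta(k/(r+1))$ for all $k<2q$.

### 3.2 Between $2q$ and $3q$ Facilities

Here $k=2q+r$. Theorem 2.4 dictates the use of $2q$ facilities, and we spread the other $r$ evenly by rank. Let $w=\lceil(n-2q+1)/(r+1)\rceil$. Since $n>k$, we can fix ranks
$$q=m_0<m_1<\dots<m_{r+1}=n-q+1$$
whose consecutive differences are at most $w$. The **Ends-and-Quantiles** mechanism chooses the first $q$ agents, the last $q$ agents, and the agents $m_1,\dots,m_r$.

**Theorem 3.3.** *For $q\ge2$ and $2q\le k<3q$, the ratio of Ends-and-Quantiles is at most $q+\lfloor\frac{n-2q}{r+1}\rfloor$.*

*Proof.* Let $o_1\le\dots\le o_k$ be the optimal locations, and put $t_1=o_q$ and $t_2=o_{k-q+1}$. Then $x_q\le t_1\le t_2\le x_{n-q+1}$. Since $k<3q$, any $q$ consecutive optimal facilities include $o_q$ or $o_{k-q+1}$. So every $B_i$ contains $t_1$ or $t_2$. In particular, $t_1\in B_i$ for $i\le q$, and $t_2\in B_i$ for $i>n-q$.

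Call $i$ a *left* agent if $i\le n-q$ and $t_1\in B_i$. Any two left agents satisfy $|x_i-x_j|\le c_i^*+c_j^*$. For a left agent $i$, there are two cases.

- If $i\le q$, then $c_i\le\max\{x_i-x_1,x_q-x_i\}$ and $x_q-x_i\le t_1-x_i\le c_i^*$. Thus $c_1\le c_1^*$, and $c_i\le c_i^*+c_1^*$ for $i\ge2$.
- If $i>q$, take $j\in\{0,\dots,r\}$ with $m_j\le i<m_{j+1}$. The $q$ chosen agents $j+1,\dots,q,m_1,\dots,m_j$ lie in $[x_{j+1},x_i]$. Thus $c_i\le c_i^*+c_{j+1}^*$.

The extra term $c_1^*$ occurs at most $m_1-2\le q+w-2$ times. Every other extra term occurs at most $w\le q+w-2$ times.

The remaining agents have $i>q$ and $t_2\in B_i$. The mirror argument applies to them, and its extra terms belong to the last $r+1$ agents, which are distinct from the first $r+1$. Altogether, $\mathrm{SC}\le(q+w-1)\,\mathrm{OPT}$, and $w-1=\lfloor\frac{n-2q}{r+1}\rfloor$. ∎

Randomization improves this bound by at most an additive $q$, and not at all when $k=2q$.

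**Theorem 3.4.** *For $q\ge2$, $2q\le k<3q$ and $n>k$, every strategyproof mechanism has ratio at least $\frac{n-2q}{r+1}$. If $r\le q-2$, its ratio is at least $\frac{n-q}{r+1}$. In particular, the best ratio for $k=2q$ is exactly $n-q$.*

*Proof.* For a small $\varepsilon>0$, place $r+1$ agents at $0$, $q-r-1$ at $1-\varepsilon$, $n-2q$ at $1$, and $q$ at $2$. There are $n-q-r-1\ge q$ agents in $\{1-\varepsilon,1\}$. A solution that includes $q$ of them and all agents at $2$ shows that $\mathrm{OPT}\le r+1+n\varepsilon$.

By Theorem 2.4, a mechanism with a finite ratio always chooses all agents at $0$, $1-\varepsilon$ and $2$. It therefore places only $q-1$ facilities in $\{1-\varepsilon,1\}$, and each of the $n-2q$ agents at $1$ pays 1. If $r\le q-2$, each of the first $q$ agents also pays $1-\varepsilon$. Letting $\varepsilon\to0$ gives both bounds. For $k=2q$ we have $r=0$, and Theorem 3.3 matches the second one. ∎

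## 4 At Least $3q$ Facilities

We first reduce to the case $k<4q$ by adding remote agents, a familiar device (see, e.g., [9, Lemma 7]).

**Lemma 4.1.** *Let $k\ge2q$. If there is a strategyproof $\rho$-approximate mechanism on the line for $n$ agents and $k$ facilities, then there is one for $n-q$ agents and $k-q$ facilities.*

*Proof.* Given an instance $I$ with $n-q$ agents, form $I^L$ by adding $q$ agents at an integer $L$ to the right of all others. They are always chosen, by Theorem 2.4. The rest of the solution follows a distribution $\mu_L(I)$ over sets of $k-q$ original agents.

Fix a nonprincipal ultrafilter on the positive integers, and let the new mechanism output the limit of $\mu_L(I)$ along it. The limit exists because these distributions lie in a compact simplex.

Fix instances $I$ and $J$ that differ in one report. Since $k-q\ge q$, for all large $L$ the remote facilities do not affect the cost at any location of $I$, under either $I^L$ or $J^L$. Also $\mathrm{OPT}(I^L)\le\mathrm{OPT}(I)$. So $\mu_L(I)$ and $\mu_L(J)$ satisfy the required strategyproofness and approximation inequalities for all large $L$. These inequalities are linear in the probabilities, and they pass to the limit. ∎

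**Theorem 4.2.** *For every $q\ge2$ and $n>k\ge3q$, no strategyproof mechanism on the line, deterministic or randomized, has a finite approximation ratio.*

*Proof.* Suppose that a strategyproof mechanism is $\rho$-approximate, with $\rho\ge1$. By repeated use of Lemma 4.1, we may assume that $k=3q+r<4q$. Fix $0<\varepsilon<1/(4\rho nq)$.

**Case 1: $n\ge4q$.** For $t\in(0,1/2]$, consider the following instance.

| Group | $A$ | $G$ | $B$ | $D$ |
|---|---|---|---|---|
| Size | $q$ | $q$ | $n-3q\ge q$ | $q$ |
| Location | $0$ | $t$ | $1$ | $1+\varepsilon$ |

By Theorem 2.4, $A$ and $D$ are always chosen, wherever in $(0,1/2]$ the members of $G$ report. Let $p(t)$ be the probability that all of $G$ is chosen in the displayed instance. The expected cost at $t$ is $u(t)=t(1-p(t))$.

If all of $G$ is chosen, only $r<q$ facilities remain for $B$, and the social cost is at least $\varepsilon$. A solution that includes $A$, $D$ and $q$ agents of $B$ has social cost at most $qt$. Hence $p(t)\le\rho qt/\varepsilon$, which tends to zero with $t$.

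The group $A$ is a fallback set on $[t,1/2]$, with $\lambda(z)=1/z$. Lemma 2.2 gives
$$u(1/2)\ge\frac{u(t)}{2t}=\frac{1-p(t)}2.$$
Letting $t\to0$, we get $u(1/2)\ge1/2$. However, at $t=1/2$ a solution that includes $A$, $G$ and $D$ has social cost at most $n\varepsilon$. This forces $u(1/2)\le\rho n\varepsilon<1/2$, a contradiction.

**Case 2: $n<4q$.** Write $n=3q+e$, so that $r<e<q$. Place a group $D$ of $q$ agents at $3+\varepsilon,3+2\varepsilon,\dots,3+q\varepsilon$, and a group $A$ at the negatives of these points. The other $q+e$ agents, called *inner*, will stay in $[-3,3]$. By Theorem 2.4, $A$ and $D$ are always chosen, together with exactly $q+r$ inner agents.

Let $I$ have $e$ inner agents at $-1$, $q-e$ at $0$, and $e$ at $1$. The cost at $-1$ is at least 1, and it is at least 2 unless all agents at $-1$ and $0$ are chosen. The mirror statement holds at $1$. Some inner agent is left out, so $C_I(-1)+C_I(1)\ge3$. By symmetry, assume that
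$$C_I(-1)\ge3/2.\tag{8}$$
We show that the agents at $-1$ gain by reporting $0$.

Let $G$ consist of the $q$ agents at $-1$ and $0$, and let $E$ consist of the $e$ agents at $1$. For $z\in[1,3]$, let $J(z)$ be the instance with $G$ at $0$ and $E$ at $z$. Let $\nu(z)$ be the expected number of members of $G$ that are left out in $J(z)$. The expected number of chosen members of $E$ is then $r+\nu(z)$.

In $J(3)$, a solution that includes $A$, $G$ and $D$ costs each agent at most $q\varepsilon$. If any member of $G$ is left out, all members of $G$ pay at least 3. So $\nu(3)$ is at most the expected social cost, and
$$\nu(3)\le\rho nq\varepsilon<1/4.$$

Now let $z\in[2,3]$ and $z'\in[1,3]$ satisfy $|z-z'|\le3+\varepsilon-z$. In $J(z')$, the agents closest to $z$ are those of $E$, followed by those of $D$, because $3+q\varepsilon-z\le z$. If $j\le e<q$ members of $E$ are chosen, the cost at $z$ is therefore $3-z+(q-j)\varepsilon$. Taking expectations,
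$$C_{J(z')}(z)=3-z+\big(q-r-\nu(z')\big)\varepsilon.$$
This also holds for $z'=z$, so Lemma 2.1 for $E$ gives $\nu(z')\le\nu(z)$.

We apply this inequality from $3$ down to $2$ in steps of length at most $\varepsilon$, and then once with $z=2$ and $z'=1$. It follows that $\nu(1)\le\nu(3)<1/4$.

In $J(1)$, the cost at $-1$ is 1 if all of $G$ is chosen. Otherwise it is at most 3, because $A$ is chosen. Hence
$$C_{J(1)}(-1)\le1+2\nu(1)<3/2.$$
But $J(1)$ arises from $I$ when the agents at $-1$ report $0$. Together with (8), this contradicts Lemma 2.1. ∎

The egalitarian cost and every $\ell$-centrum objective (the sum of the $\ell$ largest individual costs) lie between $\mathrm{SC}/n$ and $\mathrm{SC}$. Theorem 4.2 therefore holds for these objectives too.

## 5 Beyond the Line

On the line, only the outermost groups can move to infinity without meeting another agent. In higher dimensions every group at a location of its own can do so, and the linear regime disappears.

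**Theorem 5.1.** *Let $d\ge2$ and $2\le q\le k<n$. In the Euclidean space $\mathbb R^d$, a strategyproof mechanism with a finite ratio exists if and only if $k<2q$.*

*Proof.* If $k<2q$, choose the same $k$ agents regardless of the reports. This is strategyproof, since a misreport can only move the agent's own facility away from it. Let $\Delta$ be the diameter of the instance. Every agent pays at most $\Delta$, while (6), which holds in any metric, gives $\mathrm{OPT}\ge\Delta$. So the ratio is at most $n$.

Now let $k\ge2q$, and suppose that a strategyproof mechanism has a finite ratio. If exactly $q$ agents are at some point, then some ray from that point avoids all other agents. By Lemma 2.3, these $q$ agents are always chosen.

Write $n=mq+e$ with $0\le e<q$. If $e=0$, place $m$ groups of $q$ agents at distinct points. All $n>k$ agents are then chosen, which is impossible.

If $e\ge1$, place $e$, $q-e$ and $e$ agents at the points $-1$, $0$ and $1$ of a coordinate axis. Place the other $m-1$ groups of $q$ agents at distinct points of norm greater than 2. These groups are always chosen.

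If the agents at $1$ report $0$, then exactly $q$ agents are at $0$, and the cost at $1$ is 1. By Lemma 2.1, their truthful expected cost is at most 1. Their truthful cost is at least 1 in every solution, with equality only if all agents at $0$ and $1$ are chosen. So these agents are always chosen, and the same argument applies to the agents at $-1$. Again all $n$ agents are chosen, a contradiction. ∎

## 6 Conclusion and Open Problems

For $q\ge2$, guarantees independent of $n$, like those of [5], extend to the $q$-th closest facility on the line exactly when $q>k/2$. Below this threshold the best ratio is linear in $n$, and it becomes infinite once $q\le k/3$, even with randomization.

Some constants remain open. These are the additive gap of at most $q$ for $2q<k<3q$, the exact randomized ratio for general $k<2q$, and the deterministic ratio for $k=2q-1$. Our lower bounds for $k\ge2q$ move agents arbitrarily far, so it is natural to ask what happens on a bounded interval. One could also let an agent pay the sum of its distances to the $q$ closest facilities. Its own facility then punishes small lies again, and the proof of Lemma 2.2 no longer applies.
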